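# Three Quantization Levels Are Necessary and Sufficient for Deterministic Nash Equilibrium Seeking in Strongly Monotone Games under Non-Permanent Link-Wise DoS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed Nash equilibrium (NE) seeking in strongly monotone Lipschitz games. Each of $N$ players broadcasts one symbol per sampling instant over a strongly connected digraph. A Denial-of-Service (DoS) attacker blocks each link separately, and there are no acknowledgments. We show that, on a known graph, three quantization levels give convergence under every attack that blocks no link forever, without any prior bound on the NE. The error decays exponentially in the number of successive time intervals in which every link has delivered. The number three is exact: if one player has only two levels, every deterministic algorithm fails for some quadratic game and some attack of this class. If links may be blocked forever, $4N-2$ levels give convergence whenever the surviving graph is strongly connected, and otherwise no finite alphabet works for all games. If each link obeys the usual DoS frequency and duration constraints, with unknown parameters, two levels give exponential convergence.

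## I. Introduction

Non-cooperative games model networked agents whose costs depend on one another's decisions. In distributed NE seeking, each agent knows its own cost only and learns about the others through its neighbors [2]. The outcome therefore depends on the network, which may have little bandwidth and may be under attack.

Limited bandwidth has mostly been studied on reliable networks. Quantized gradient play on a complete graph was analyzed in [3]. On connected undirected graphs, [4] obtained exponential convergence at any positive bandwidth by lengthening the sampling period. The recent paper [5] obtained it with a number of bits per transmission that is logarithmic in the dimension of the action profile. Neither [4] nor [5] allows packet losses.

DoS attacks cause losses that need not follow any probability law, and they are commonly described by bounds on their frequency and duration [6]. NE seeking under attacks with unquantized messages was treated in [7], [8].

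The closest work is that of Feng, Ye, Xie and Xu [1], who combined the two difficulties by means of a zooming-in and holding quantizer (see [9] for consensus). Their theorem gives convergence without saturation on undirected graphs if $1/T+\Delta/\tau_D<1$. It needs a prior bound on the NE, and its number of levels depends on the game and the graph. In their five-player example, this number is about $3.6\times10^5$ for each transmitted estimate.

The theorem of [1] also assumes that DoS blocks all links at the same time. A player can then tell from its own reception whether its transmission arrived, which keeps encoders and decoders consistent. An attacker who jams a single receiver destroys this property.

We therefore ask three questions. Can exact convergence be retained when the links are attacked separately and nothing is acknowledged? Which attacks can be tolerated? How many levels are needed? For strongly monotone Lipschitz games, our answers are as follows.

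- On every known strongly connected digraph, one three-level symbol per player and instant suffices against all attacks that block no link forever (Theorem 1). This contains the setting of [1], and no bound on the initial actions or on the NE is used.
- No deterministic algorithm achieves this if one player has two levels, even if all other players send real numbers (Theorem 2).
- With $4N-2$ levels, the tolerable attacks are exactly those that leave a strongly connected surviving graph. If strong connectivity is restored within windows of bounded but unknown length, two levels suffice (Theorem 3).

Remark 3 identifies the known tools that we use and compares the results with work on communication protocols.

Section II sets up the model, and Section III constructs the controller. Section IV contains the theorems, Section V evaluates the bounds on the example of [1], and Section VI concludes. The lemmas are proved in the Appendix.

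**Notation.** The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. Data bits take values in $\{-1,1\}$. Paths and cycles are directed. Instant $k\in\mathbb Z_{\ge0}$ means time $k\Delta$, where $\Delta$ is the sampling period.

## II. Framework

*Communication graph:* The players form the set $\mathcal N=\{1,\dots,N\}$, with $N\ge2$. They communicate over a strongly connected digraph $\mathcal G$ without self-loops. The link $(j,i)$ carries the symbols of $j$ to $i$.

Player $i$ chooses $x_i\in\mathbb R$ and has a cost $f_i(x)$ that is differentiable in $x_i$. A profile $x^*$ is a NE if each $x_i^*$ minimizes $f_i(\cdot,x^*_{-i})$. Let $P_i:=\partial f_i/\partial x_i$ and $P:=[P_1\cdots P_N]^T$.

**Assumption 1.** $\|P(x)-P(z)\|\le L\|x-z\|$ for all $x,z\in\mathbb R^N$.

**Assumption 2.** $(x-z)^T(P(x)-P(z))\ge\mu\|x-z\|^2$ for all $x,z\in\mathbb R^N$, where $\mu>0$.

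Both follow from the assumptions in [1]. Put $c:=L/\mu\ge1$ and $\delta:=\mu/L^2$. Expanding the square gives

$$\|x-\delta P(x)-z+\delta P(z)\|^2\le(1-c^{-2})\|x-z\|^2. \tag{1}$$

Hence $P$ has exactly one zero $x^*$. Since $f_i$ is convex in $x_i$ by Assumption 2, $x^*$ is the unique NE.

### A. System description

The actions obey $x_i(k+1)=x_i(k)+u_i(k)$. At instant $k$, player $i$ sends the same symbol $s_i(k)$ on all its outgoing links. Each link is either *open*, in which case it delivers the symbol immediately, or *blocked*. A receiver knows which neighbor each delivered symbol came from. A sender is not told which links were open.

An *algorithm* is deterministic. It computes $u_i(k)$ and $s_i(k+1)$ from $k$, $f_i$, $x_i(0)$ and everything player $i$ has received up to instant $k$, and it computes $s_i(0)$ from $f_i$ and $x_i(0)$. Its design may use $N$, $\mu$, $L$ and $\mathcal G$.

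### B. Link-wise DoS

An *attack* is an arbitrary choice of the blocked links at each instant. Because algorithms are deterministic, this covers attackers who know the game and read every message.

**Definition 1.** The *surviving graph* $\mathcal G_\infty$ has vertex set $\mathcal N$ and consists of the links that are open infinitely often. An attack is *non-permanent* if $\mathcal G_\infty=\mathcal G$.

**Definition 2.** Starting at instant $0$, divide time into successive shortest intervals in which every link is open at least once. These are the *epochs*, and $E(k)$ is the number completed within instants $0,\dots,k-1$. *Connectivity epochs* and their number $E_c(k)$ are defined in the same way, except that the links opened in an interval need only form a strongly connected graph on $\mathcal N$.

Thus $E(k)\to\infty$ exactly for non-permanent attacks, and $E_c(k)\to\infty$ exactly when $\mathcal G_\infty$ is strongly connected. In the model of [1], $E(k)$ is the number of successful transmission instants.

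Following [6], we call a link *time-constrained* if there are $\eta,\kappa\ge0$, $\tau_D>0$ and $T>1$ with

$$1/T+\Delta/\tau_D<1 \tag{2}$$

such that, on this link, every time interval of length $l$ contains at most $\eta+l/\tau_D$ DoS off/on transitions and at most $\kappa+l/T$ units of DoS time. The constants may differ between links.

**Lemma 1** (cf. [1, Lemma 1]). A time-constrained link is open at least once in any $W$ consecutive instants, where

$$W=2+\left\lfloor\frac{\kappa+\eta\Delta}{\Delta(1-1/T-\Delta/\tau_D)}\right\rfloor .$$

If all links are time-constrained, then $E(k)\ge\lfloor k/W\rfloor$ for the largest of these values $W$.

### C. Quantization levels

A player *uses $q$ levels* if its symbols $s_i(k)$ belong to a fixed set of $q$ elements. The symbol is the entire message: there is no separate sequence number or acknowledgment field, and deliberate silence counts as a level. The alphabet $\{-1,0,1\}$ corresponds to $R=1$, the coarsest quantizer in [1].

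### D. Control objectives

We seek an algorithm whose decoders never lose track of the encoders and for which $x(k)\to x^*$. The class of attacks should be as large as possible, and the number of levels as small as possible.

## III. Three-Level NE Seeking Controller Design

### A. Control architecture

All players compute the same reference sequence $z(r)\in\mathbb R^N$, though not at the same instants. Fix any $\theta_0>0$, and let $\gamma:=1-1/(4c^2)$ and $\theta(r):=\theta_0\gamma^r$. Starting from $z(0)=0$, define

$$d_i(r):=\left\lfloor\frac12-\frac{\delta P_i(z(r))}{\theta(r)}\right\rfloor,\qquad z(r+1):=z(r)+\theta(r)d(r). \tag{3}$$

Only player $i$ can evaluate the integer $d_i(r)$. It encodes this integer by a sign bit followed by the Elias gamma code [10] of $|d_i(r)|+1$. This code is prefix-free, and the word has length $2+2\lfloor\log_2(|d_i(r)|+1)\rfloor$. The integer is never clipped, so saturation cannot occur. A large value only takes longer to send.

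The words are exchanged in *rounds*. In round $t=1,2,\dots$, each player $i$ contributes the next bit $b_i(t)$ of its word, or a padding bit if its word has ended. Iteration $r+1$ begins when all words of iteration $r$ have ended.

A player has *completed* $t$ rounds if it knows $b_j(t')$ for all $j$ and all $t'\le t$. It can then compute its own bit for round $t+1$. The control input is

$$u_i(k)=z_i(r_i(k))-x_i(k), \tag{4}$$

where $z(r_i(k))$ is the latest reference determined by the rounds that player $i$ has completed after the receptions at instant $k$.

**Lemma 2.** Let Assumptions 1 and 2 hold, and put

$$\lambda:=\frac1{4c^2\,(6+\log_2(Nc^2))}.$$

There is a constant $C$, depending only on $N,c,\theta_0$ and $\|x^*\|$, with the following property. If $k\ge1$ and all players have completed $t\ge0$ rounds after instant $k-1$, then $\|x(k)-x^*\|\le Ce^{-\lambda t}$.

It remains to carry out the rounds. On an attack-free network, call it a *step* when every player broadcasts one bit to its out-neighbors. The next lemma is the pipelined flooding bound of [11].

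**Lemma 3.** A round can be carried out in $2N-2$ steps, by a schedule that depends only on $\mathcal G$.

### B. Encoding and decoding under DoS

Under attack, a player sends a bit $b$ by adding $b$ to its symbol modulo 3. It then repeats the new symbol until it may send the next bit. A receiver decodes correctly provided that it misses no change.

The sender cannot check this directly, because the reverse link may not exist. Instead, we make every player wait for its in-neighbors in such a way that the waiting propagates around a cycle and restrains the sender. This uses a live and safe marking in the sense of [12].

**Lemma 4** ([12]). The links of $\mathcal G$ can be given weights $m(j,i)\in\{0,1\}$ such that

a) every cycle has total weight at least 1;

b) every link lies on a cycle of total weight exactly 1.

By a), the links of weight 0 form an acyclic graph. Let $h_i$ be the largest number of links on a path of weight 0 ending at $i$, and put $\Lambda:=1+\max_i h_i\le N$.

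If $\mathcal G$ is undirected, we may replace it by a spanning tree, color the tree with two colors, and give weight 1 to the links leaving one color class. This yields $\Lambda=2$.

**Algorithm 1** (player $i$). The player stores its symbol $s_i\in\{-1,0,1\}$ and the number $n_i$ of steps for which it has sent its bit. For each in-neighbor $j$, it stores a symbol $\hat s_{ji}$ and a counter $\hat n_{ji}$. All are initially 0. At each instant it does the following.

1. Broadcast $s_i$.
2. For each symbol $s\ne\hat s_{ji}$ received from an in-neighbor $j$, find $b\in\{-1,1\}$ with $b\equiv s-\hat s_{ji}\pmod 3$. Increase $\hat n_{ji}$ by one, record $b$ as the bit of $j$ in step $\hat n_{ji}$, and set $\hat s_{ji}:=s$.
3. If $\hat n_{ji}+m(j,i)>n_i$ for every in-neighbor $j$, compute the bit $b$ that Lemma 3 prescribes for step $n_i+1$. Increase $n_i$ by one and replace $s_i$ by $s_i+b$ modulo 3.
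4. Apply (4).

Steps are numbered consecutively through all rounds. The test in line 3 implies $\hat n_{ji}\ge n_i$, so the player has recorded all incoming bits needed for step $n_i+1$. The counters are never transmitted.

## IV. Main Results

### A. Three levels are sufficient

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\mathcal G$ be strongly connected. For every $x(0)$ and every attack, Algorithm 1 has the following properties.

i) Each player uses three levels, and every recorded bit is correct.

ii) For all $k\ge1$,

$$\|x(k)-x^*\|\le C\exp\left(-\lambda\left\lfloor\frac{E(k)}{2N\Lambda}\right\rfloor\right). \tag{5}$$

In particular, $x(k)\to x^*$ under every non-permanent attack. The convergence is exponential in $k$ if every link is time-constrained.

*Proof.* Steps 1 and 2 show that a sender is never more than one change ahead of a receiver, which gives i). Steps 3 and 4 count the progress made in each epoch.

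**Step 1.** We prove by induction that, at the start of each instant and on each link $(j,i)$,

$$n_i\le\hat n_{ji}+m(j,i),\qquad \hat n_{ji}\le n_j, \tag{6}$$

the recorded bits are the first $\hat n_{ji}$ bits of $j$, and $\hat s_{ji}$ is their sum modulo 3. This is true at instant 0. Suppose that it is true at the start of the current instant.

By (6), $n_w\le n_v+m(v,w)$ on every link $(v,w)$. Fix a link $(j,i)$. By Lemma 4 b), there is a path from $i$ to $j$ of weight $1-m(j,i)$. Summing along this path and using (6) once more, we obtain

$$n_j\le n_i+1-m(j,i)\le\hat n_{ji}+1. \tag{7}$$

**Step 2.** Suppose that $(j,i)$ is open. By (6) and (7), there are two cases. If $n_j=\hat n_{ji}$, the received symbol equals $\hat s_{ji}$ and nothing is recorded. If $n_j=\hat n_{ji}+1$, the received symbol differs from $\hat s_{ji}$ by the last bit of $j$, and line 2 records this bit.

In both cases, $\hat n_{ji}$ ends up equal to the value of $n_j$ at the start of the instant. A blocked link changes nothing, and the test in line 3 preserves (6). This closes the induction and proves i).

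**Step 3.** We claim that, for all $i$ and all $n\ge1$, we have $n_i\ge n$ at the end of epoch

$$p=(n-1)\Lambda+h_i+1,$$

whenever this epoch is completed. We use strong induction on $p$.

At the start of epoch $p$, every player $j$ has $n_j\ge n-1$. This is trivial for $n=1$, and for $n\ge2$ it follows from $(n-2)\Lambda+h_j+1\le p-1$. If $m(j,i)=0$, then $h_j\le h_i-1$, so the induction hypothesis even gives $n_j\ge n$. Thus $n_j+m(j,i)\ge n$ for every in-neighbor $j$ of $i$.

Every link into $i$ opens during epoch $p$. By Step 2, $\hat n_{ji}+m(j,i)\ge n$ holds for all these links after line 2 of the last instant of the epoch. If $n_i$ is still $n-1$ at that point, line 3 increases it. This proves the claim.

**Step 4.** After $n\Lambda$ epochs, all players have sent $n$ bits. One epoch later, all these bits have been recorded. By Lemma 3, all players have therefore completed $t\ge1$ rounds after $(2N-2)t\Lambda+1\le2N\Lambda t$ epochs. Lemma 2 gives (5), and the remaining assertions follow from Definition 2 and Lemma 1. ∎

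**Remark 1.** In the setting of [1], inequality (5) gives geometric decay in the number of successful transmissions, as does the theorem there. It does so with one ternary symbol per player in place of a vector of finely quantized numbers. It also covers directed graphs, separately attacked links, attacks violating (2), and unknown $\|x^*\|$. The controller is different, so we make no claim about the controller of [1] with $R=1$.

### B. Three levels are necessary

Splitting a ternary symbol over two binary transmissions does not work, since the attacker can always block the second one. We now show that no use of clocks, memory or feedback overcomes this obstacle.

For $a\in[0,1]$, let $\Gamma_a$ be the game

$$f_1=\tfrac12(x_1-a)^2,\qquad f_2=\tfrac12(x_2-x_1)^2,\qquad f_i=\tfrac12x_i^2\quad(i\ge3). \tag{8}$$

It satisfies Assumptions 1 and 2 with $L=2$ and $\mu=1/2$, and its NE has $x_1^*=x_2^*=a$. Only player 1 knows $a$. By relabeling, any player can take this role.

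**Theorem 2.** Fix $\mathcal G$, $x(0)$ and a deterministic algorithm in which player 1 uses two levels. The other players may use arbitrary alphabets. For all but countably many $a\in[0,1]$, the following hold in $\Gamma_a$.

i) There is a non-permanent attack under which $x(k)$ does not converge to $x^*$.

ii) There is no function $\varphi$ with $\lim_{p\to\infty}\varphi(p)=0$ such that $\|x(k)-x^*\|\le\varphi(E(k))$ for all $k\ge1$ and all attacks under which every link is time-constrained.

*Proof.* Call $a$ *good* if $x_2(k)\to a$ in $\Gamma_a$ under every non-permanent attack. We show that the good values form a countable set. The idea is to construct, for two good values, two non-permanent attacks that players $2,\dots,N$ cannot tell apart.

**Step 1: runs and traces.** Let the alphabet of player 1 be $\{0,1\}$. We keep all links not incident to player 1 open. At each instant, the *input* (all links into player 1) is either open or blocked, and so is the *output* (all links out of player 1). Such an attack is non-permanent if the input and the output are each open infinitely often.

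A *run* consists of a value $a$ and a finite or infinite sequence of these choices. Its *trace* lists, for each instant, the symbol of player 1 if the output is open, and $\bot$ otherwise. The costs of players $2,\dots,N$ do not involve $a$, and there are no acknowledgments. The trace therefore determines all their actions. Consequently:

(∗) Two distinct good values cannot have infinite non-permanent runs with the same trace.

**Step 2: the limit symbol.** Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb Z_{\ge0}$. Thus $\mathcal U$ is a family of infinite sets that contains all cofinite sets, is closed under finite intersections, and contains exactly one of any two complementary sets.

Let $\rho$ be a finite run covering instants $0,\dots,k-1$. For $t\ge k$, let $\sigma_\rho(t)$ be the symbol that player 1 sends at instant $t$ if its input is blocked at instants $k,\dots,t-1$. This symbol does not depend on the output choices at those instants. There is exactly one $\ell(\rho)\in\{0,1\}$ such that

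$$M(\rho):=\{t\ge k:\ \sigma_\rho(t)=\ell(\rho)\}\in\mathcal U .$$

We call $\ell(\rho)$ the *limit symbol*. Appending an instant with blocked input does not change it, whether or not the output is open.

For $M\in\mathcal U$, an *$M$-extension* of $\rho$ is a finite continuation of $\rho$ in which the output is opened only at instants of $M$ at which player 1 sends $\ell(\rho)$. The input is unrestricted. We call $\rho$ *stuck* if, for some $M\in\mathcal U$, all its $M$-extensions have limit symbol $\ell(\rho)$.

**Step 3: only countably many good values have a stuck run.** Suppose that distinct good values have stuck runs $\rho,\rho'$ with the same trace and the same limit symbol $b$. Let $M,M'$ be the corresponding sets. Repeat the following two operations forever, in both runs.

- Append one instant with open input and blocked output, and call the resulting runs $\tilde\rho,\tilde\rho'$.
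- Choose $t\in M\cap M'\cap M(\tilde\rho)\cap M(\tilde\rho')$. Block input and output before $t$, and open only the output at $t$.

By induction, the runs remain an $M$-extension of $\rho$ and an $M'$-extension of $\rho'$. Indeed, this property gives $\ell(\tilde\rho)=\ell(\tilde\rho')=b$, so player 1 sends $b$ at $t$ in both runs.

The resulting infinite runs are non-permanent and have the same trace, contradicting (∗). Hence each pair of a finite trace and a limit symbol arises from a stuck run of at most one good value. There are countably many such pairs.

**Step 4: at most two good values have no stuck run.** Call two finite runs *matched* if they have the same trace and the same limit symbol. If three good values have no stuck run, then two of them, $a\ne a'$, have matched empty runs.

Let $\rho,\rho'$ be any matched runs for $a,a'$, with limit symbol $b$. We show that they have matched continuations in which the input of the first run is opened.

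Since $\rho'$ is not stuck, it has an $M(\rho)$-extension with limit symbol $1-b$. Take a shortest one, and let $t$ be its last instant. By minimality, its limit symbol before instant $t$ is $b$. Blocking its input at $t$ therefore gives a second continuation, which has limit symbol $b$ and the same trace. Thus $\rho'$ has two continuations through $t$ with a common trace and *different* limit symbols.

Now continue $\rho$ through $t$ with the same output choices, keeping the input blocked before $t$ and opening it at $t$. Up to and including instant $t$, player 1 sends $\sigma_\rho$. The output is open only at instants of $M(\rho)$, where $\sigma_\rho=b$. This continuation therefore has the same trace as the other two. Because there are only two symbols, its limit symbol agrees with that of one of them. This gives the required matched pair.

By symmetry, a matched pair also has matched continuations in which the input of the second run is opened. Finally, it has matched continuations in which both outputs are opened: keep the inputs blocked, and open the outputs only at one instant of $M(\rho)\cap M(\rho')$.

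Cycling through these three operations produces two non-permanent runs with the same trace, contradicting (∗). Steps 3 and 4 together prove i).

**Step 5: proof of ii).** Take the attack from i), and suppose that $\varphi$ exists. For fixed $k$, follow this attack before instant $k$ and block nothing afterwards. The new attack can be realized by finitely many DoS pulses, so every link is time-constrained, with $\kappa=0$, $\eta=k$ and any $T,\tau_D$ satisfying (2).

The two attacks give the same $x(k)$ and $E(k)$. Hence $\|x(k)-x^*\|\le\varphi(E(k))$ holds for all $k\ge1$ under the attack from i). Since $E(k)\to\infty$, this is a contradiction. ∎

**Remark 2.** If all links are blocked together, the players can execute one step of Lemma 3 at each successful instant, and two levels give a bound of the form (5). The third level is thus exactly the cost of separate attacks without acknowledgments. By part ii), this cost is present even under (2) if the guarantee is to depend on the attack only through $E(k)$.

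### C. Attacks that disable links permanently

Algorithm 1 stalls if one of the links it uses is blocked forever. The next theorem keeps (3) and (4) and changes only the way the rounds are carried out.

**Theorem 3.** Let Assumptions 1 and 2 hold.

i) There is an algorithm with $4N-2$ levels, independent of $\mathcal G$, such that for every attack and all $k\ge1$,

$$\|x(k)-x^*\|\le C\exp\left(-\lambda\lfloor E_c(k)/N^3\rfloor\right).$$

In particular, it converges whenever $\mathcal G_\infty$ is strongly connected.

ii) Fix $x(0)$ and an attack for which $\mathcal G_\infty$ is not strongly connected. No deterministic algorithm with finite alphabets converges under this attack for all games with $L=2$ and $\mu=1/2$, even if it knows the attack.

iii) There is an algorithm with two levels, independent of $\mathcal G$ and $W$, with the following property. If the links opened in any $W$ consecutive instants form a strongly connected graph on $\mathcal N$, then for all $k\ge1$,

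$$\|x(k)-x^*\|\le C\exp\left(-\lambda\lfloor k/(32N^3W^2)\rfloor\right).$$

By Lemma 1, this applies when the time-constrained links form a strongly connected graph on $\mathcal N$.

*Proof.* Steps 1–3 prove i), Step 4 proves ii), and Step 5 proves iii).

**Step 1: tokens.** A *token* consists of a number $n\ge0$ and one bit. Initially, all players hold token 0 with a dummy bit. Player $i$, holding token $\nu_i$, broadcasts its bit and the residue of $\nu_i$ modulo $2N-1$. This takes $4N-2$ levels.

The player reads each received residue as the unique congruent integer within distance $N-1$ of $\nu_i$. It keeps the highest-numbered token among its own and those received. If then $\nu_i+1\equiv i\pmod N$, it *issues* token $\nu_i+1$ and holds it.

We show by induction that all readings are correct and that tokens are issued once each, in order. Suppose that tokens $1,\dots,\bar\nu$ have been issued before the current instant. If $\bar\nu\ge N$, every player has issued one of the last $N$ tokens. Whether or not $\bar\nu\ge N$, all held numbers therefore lie in $[\bar\nu-N+1,\bar\nu]$, and the readings are correct. A held number never decreases, so no token is issued twice. The only token that can be issued now is thus $\bar\nu+1$.

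**Step 2: data.** For $g\ge0$, let block $g$ consist of tokens $g(N-1)+1,\dots,(g+1)(N-1)$. Its first token is issued by the player $i\equiv1-g\pmod N$, who writes $b_i(1+\lfloor g/N\rfloor)$ into it. Every other issuer in the block copies the bit of the preceding token.

The issuers in block $g$, together with the first issuer in block $g+1$, are all $N$ players, and each of them sees this bit. When a block begins, the bits of all earlier blocks are therefore known to everyone. Any $N$ consecutive blocks have distinct first issuers. It follows that each required bit is available in time, and that all players have completed $t$ rounds when token $tN(N-1)+1$ is issued.

**Step 3: progress.** Token 1 is issued at instant 0. Once token $n$ exists, the set of players with $\nu_i\ge n$ grows in every subsequent connectivity epoch until it equals $\mathcal N$, because some link leaving the set is opened. Token $n+1$ is therefore issued within $N-1$ further connectivity epochs. Hence $t\ge1$ rounds take at most $1+tN(N-1)^2\le tN^3$ connectivity epochs, and Lemma 2 gives i).

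**Step 4: disconnecting attacks.** There is a nonempty proper set $D\subset\mathcal N$ that no link of $\mathcal G_\infty$ enters. Relabel the players so that $1\notin D$ and $2\in D$, and consider the games (8). The costs in $D$ do not depend on $a$, and symbols enter $D$ at a fixed finite set of instants. As $a$ varies, $x_2(\cdot)$ is thus one of finitely many sequences. It converges to $a$ for only finitely many $a$.

**Step 5: bounded windows.** Divide time into frames $n=1,2,\dots$. The *order* $v(n)$ of frame $n$ is the largest $v$ such that $4^v$ divides $n$. The frame consists of $2N$ subframes of $2^{v(n)}$ instants each, one for every pair $(j,b)\in\mathcal N\times\{-1,1\}$. The $t$-th frame of each order serves round $t$.

In subframe $(j,b)$, player $j$ sends 1 throughout if it had completed $t-1$ rounds at the start of the frame and $b_j(t)=b$. Otherwise it sends 0. Every other player sends 0 until it receives a 1 in this subframe. It then records $b_j(t)=b$ and sends 1 for the rest of the subframe. Every record is correct, since a 1 can originate only at $j$.

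Let $v\ge0$ be the least integer with $2^v\ge(N-1)W$, so that $2^v<2NW$. In a subframe of order $v$, a 1 sent by $j$ reaches a new player in every $W$ instants until it has reached everyone. By induction on $t$, all players have completed $t$ rounds after the $t$-th frame of order $v$.

This frame has number $n\le2t\,4^v$. At most $n/4^w$ of the first $n$ frames have order $w$, so their total length is at most

$$2N\sum_{w\ge0}2^w\frac{n}{4^w}=4Nn\le32N^3W^2t .$$

Lemma 2 gives iii). ∎

**Remark 3.** Several ingredients are known.

- Gradient play on commonly known quantized data appears in [3], geometric scaling in [1], [4], and variable-length coding for linearly convergent methods in [13].
- Lemmas 3 and 4 come from [11] and [12]. We include their proofs for completeness.
- Marking new data by a change of symbol underlies the alternating-bit protocol [14] and self-clocking line codes.
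- The token counter is in the spirit of [15]. Bounded-header communication over networks with no permanent cut is studied in [16].
- Building an infinite fair execution by repeated finite extensions follows the pattern of [17].

Among related results, [18] achieves quantized consensus with few levels under bounded link failures on undirected graphs, where both ends know the status of a link. For two parties, [19] tolerates an unknown finite number of erasures with four symbols, or with two symbols at twice the length. The latter is consistent with Theorem 2, whose attacks may erase infinitely often. Alphabet lower bounds are known for channels that reorder messages [20], whereas Theorem 2 needs only erasures and allows a common clock. To our knowledge, Theorem 2 and the resulting exact value three are new.

## V. Numerical Example

We evaluate the bounds for the five-player energy consumption game used in [1], [2]. The figures below are computed from the formulas, not from a simulation. The costs are

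$$f_i(x)=(x_i-x_i^d)^2+\Big(0.1\sum_{j=1}^5x_j+10\Big)x_i,\qquad x_i^d=5i+5 .$$

The Jacobian of $P$ has eigenvalues $2.1$ and $2.6$. Thus $\mu=2.1$, $L=2.6$ and $\lambda\approx0.01825$. The graph is undirected, so a spanning tree gives $\Lambda=2$. By (5), the guaranteed decay factor per epoch is $e^{-\lambda/20}<0.9991$.

| | Theorem of [1], as evaluated there | Theorem 1 |
|---|---|---|
| Message of one player | its action and a vector of estimates | one symbol |
| Certified levels | at least 1,702 for the action and 359,920 per estimate | 3 |
| Decay factor per successful instant under simultaneous DoS | 0.9992 | below 0.9991 |
| Attacks covered | simultaneous, satisfying (2) | all non-permanent |
| Prior bound on $x^*$ | required | not required |

The multiplicative constants in the two error bounds differ. The authors of [1] also observed, without proof, that far fewer levels work in their simulation. For this game, the algorithm of Theorem 3 i) uses 18 levels.

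## VI. Conclusions and Future Research

For deterministic NE seeking in strongly monotone Lipschitz games on a known strongly connected digraph, the least number of levels that defeats every non-permanent link-wise attack without acknowledgments is three. Two levels suffice when the links are time-constrained. With $4N-2$ levels, every attack that leaves a strongly connected surviving graph is tolerated, and no finite alphabet tolerates any other attack for all games.

For this last class of attacks, we have shown only that the minimal number of levels lies between $3$ and $4N-2$. Whether it must grow with $N$ is open. We also do not claim that the convergence exponents are optimal, and randomized algorithms remain to be studied.

## Appendix

### A. Proof of Lemma 1

Suppose that $n+1$ consecutive instants are blocked. They span a time interval of length $n\Delta$, which meets at most $1+\eta+n\Delta/\tau_D$ DoS intervals. A DoS interval that meets it in length $l$ contains at most $1+l/\Delta$ of these instants. Hence

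$$n+1\le1+\eta+n\Delta/\tau_D+\kappa/\Delta+n/T .$$

By (2), this gives $n\le W-2$. ∎

### B. Proof of Lemma 2

Let $\alpha:=1-1/(2c^2)$, so that $\sqrt{1-c^{-2}}\le\alpha<\gamma$, and let $e(r):=\|z(r)-x^*\|$. The rounding error in (3) is at most $1/2$ in each coordinate. By (1),

$$e(r+1)\le\alpha e(r)+\sqrt N\,\theta(r)/2 .$$

Since $2c^2\alpha+1/2=2c^2\gamma$, induction gives

$$e(r)\le\alpha^r\|x^*\|+2c^2\sqrt N\,\theta(r)\le C_0\gamma^r,\qquad C_0:=\|x^*\|+2c^2\sqrt N\,\theta_0. \tag{9}$$

Put $\varepsilon_r:=(\alpha/\gamma)^r\|x^*\|/\theta_0$. From $\delta\|P(z(r))\|\le e(r)/c$ and (9),

$$\|d(r)\|_\infty+1\le2c\sqrt N+\tfrac32+\varepsilon_r\le4c\sqrt N\,(1+\varepsilon_r).$$

Iteration $r$ therefore takes at most $B+2\log_2(1+\varepsilon_r)$ rounds, where $B:=6+\log_2(Nc^2)$. The sum $K:=2\sum_{r\ge0}\log_2(1+\varepsilon_r)$ is finite.

Suppose that player $i$ has completed $t$ rounds after instant $k-1$, and let $r=r_i(k-1)$. Iteration $r$ is unfinished for this player, so $t<(r+1)B+K$. Using (4), (9) and $\gamma\le e^{-1/(4c^2)}=e^{-\lambda B}$, we get

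$$|x_i(k)-x_i^*|\le C_0e^{-\lambda Br}\le C_0e^{\lambda(B+K)}e^{-\lambda t}.$$

The lemma follows with $C:=\sqrt N\,C_0e^{\lambda(B+K)}$. ∎

### C. Proof of Lemma 3

Index the $N$ bits of the round by their owners. In each step, every player sends the lowest-indexed bit that it knows and has not yet sent. If there is none, it sends a dummy bit, which is not counted below. The index sent depends only on $\mathcal G$, the sender and the step, so receivers know it without any label.

Fix a path $j=v_0,v_1,\dots$. We claim that, after step $n$, player $v_g$ has sent bit $j$ or has sent at least $n-g$ bits. This is trivial for $n\le g$. For $n>g$, we use induction on $n$.

The only case to consider is that, after step $n-1$, player $v_g$ has sent exactly $n-1-g$ bits, none of which is bit $j$. If $g=0$, the player knows bit $j$. If $g\ge1$, the induction hypothesis for $v_{g-1}$ shows that $v_g$ knows bit $j$ or at least $n-g$ bits. In each case it has an unsent bit, and it sends one in step $n$. This proves the claim.

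There are only $N$ bits, so $v_g$ has sent bit $j$ by step $N+g$. Every player other than $j$ has an in-neighbor at distance at most $N-2$ from $j$. It therefore receives bit $j$ by step $2N-2$. ∎

### D. Proof of Lemma 4

Start with $m\equiv1$, and treat each link $(u,v)$ once, as follows. Let $\pi(w)$ be the least weight of a path from $v$ to $w$. Replace every weight $m(j,i)$ by $m(j,i)+\pi(j)-\pi(i)$. The new weights are nonnegative integers, and all cycle weights are unchanged.

A least-weight path from $v$ to $u$ now has weight 0. It forms a cycle with $(u,v)$, so $m(u,v)\ge1$. Reset $m(u,v)$ to 1. Every cycle still has weight at least 1, no cycle weight has increased, and $(u,v)$ lies on a cycle of weight 1.

Links treated earlier keep their cycles of weight 1. At the end, a) and b) hold, and b) forces every weight to be 0 or 1. ∎
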